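# A SIMPLER PROOF FOR DIFFERENTIALLY PRIVATE FREQUENT-SUBSTRING MINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $n$ users holds a string of length at most $\ell$, and the task is to report the frequent substrings under user-level $\varepsilon$-differential privacy. A recent paper (Anonymous, 2027) attains additive error $O\big(\frac{\ell\log(n\ell)}{\varepsilon}\log\frac{n\ell}{\beta}\big)$, with failure probability $\beta$, in near-linear time and linear space. Its proof runs the sparse vector technique along the heavy paths of a succinctly represented virtual tree.

We prove the same theorem with one loop that grows an ordinary trie. In each of $O(\log\ell)$ rounds, every suffix of the data votes for at most one extension of the trie, and the extensions with enough noisy votes are inserted. The only tools are the Laplace mechanism, basic composition, a suffix tree and hashing. The argument also lowers the error to $O\big(\frac{\ell\log\ell}{\varepsilon}\log\frac{n\ell}{\beta}\big)$.

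## 1 INTRODUCTION

Collections of messages, routes and genomes are often summarized by the substrings that recur in them. Such a summary can expose a contributor, so one asks that its distribution change little when a user's whole string is replaced. This is user-level *differential privacy* (DP).

There are two obstacles. A user affects up to $\Theta(\ell^2)$ substring occurrences, while the target error is nearly linear in $\ell$. Also, pure DP requires giving absent strings a chance of being reported, and there are exponentially many of them.

Bernardini, Bille, Gørtz, and Steiner (2025) (BBGS) overcame both obstacles in polynomial time. Guo, Holland, and Wu (2027) (GHW) reached near-linear time with a larger error. The virtual-tree paper (Anonymous, 2027) (VT) improved on both error bounds in near-linear time, using several layers of purpose-built data structures. This suggests a question.

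*Can the guarantee of VT be proved without constructing a tree to search?*

We show that it can, by growing the output trie directly. Table 1 lists the bounds.

| Reference | Additive error $\alpha$ | Time | Space |
|---|---|---|---|
| BBGS | $O\big(\frac{\ell\log\ell}{\varepsilon}(\log^2\frac{n\ell}{\beta}+\log\lvert\Sigma\rvert)\big)$ | $O(n^2\ell^4+\lvert\Sigma\rvert)$ | $O(n^2\ell^4)$ |
| GHW | $O\big(\frac{\ell\log^2\bar\ell}{\varepsilon}\log^2\frac{n\bar\ell}{\beta}\big)$ | $O(n\ell\log\lvert\Sigma\rvert+\lvert\Sigma\rvert)$ | $O(n\ell+\lvert\Sigma\rvert)$ |
| VT | $O\big(\frac{\ell\log(n\ell)}{\varepsilon}\log\frac{n\ell}{\beta}\big)$ | $O(n\ell\log\ell+\lvert\Sigma\rvert)$ | $O(n\ell+\lvert\Sigma\rvert)$ |
| This paper | $O\big(\frac{\ell\log\ell}{\varepsilon}\log\frac{n\ell}{\beta}\big)$ | $O(n\ell\log\ell)$ | $O(n\ell)$ |

Table 1: Bounds over an alphabet $\Sigma$, under the hypotheses of Theorem 4.1. The first three rows are as reported by VT, with $\bar\ell\doteq\ell(\lceil\log|\Sigma|\rceil+1)$.

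### 1.1 Our Contributions

We give a short proof of the main theorem of VT (their Theorem 4.1) at full strength. It covers pure privacy, two-sided accuracy, the whole parameter range, and both resource bounds. No lemma from earlier work on private strings or trees is assumed.

The mechanism has eight lines, and its only state is the trie that it will output. Its analysis is in Appendix C and its implementation is in Appendix E. As by-products, one factor $\log(n\ell)$ in the error becomes $\log\ell$, and the $|\Sigma|$ terms in time and space disappear.

### 1.2 Technical Overview

**One Vote per Suffix.** A round has a step length $k$. Each suffix follows the current trie as far as it can, reading a string $X$. It then votes to extend $X$ by its next $k$ symbols $Y$. A user casts at most $\ell$ votes, which removes the first obstacle.

**The Trie as Its Own Dictionary.** A vote is allowed only if $Y$ is a single symbol or is itself in the trie. There are then only polynomially many possible votes, which removes the second obstacle.

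**Doubling, Then Halving.** Suppose a frequent string $P$ is not yet in the trie. All occurrences of $P$ leave the trie at the same node. If at least $k$ symbols of $P$ remain, they also agree on $Y$, and $Y$ is frequent. So, once the trie holds the frequent strings of length $k$, a round with step $k$ learns $k$ more symbols of $P$.

Steps $1,1,2,4,\dots$ therefore find the frequent strings whose lengths are powers of two. Steps $\dots,4,2,1$ then find all the others.

### 1.3 Comparison with Prior Work

VT first computes candidate sets of dyadic lengths, using Aho–Corasick matching and sparse histograms. It encodes the candidates in binary, builds a sparse suffix trie for each scale, and glues virtual copies of these tries into one tree. A dynamic program supplies subtree sizes for a heavy-light decomposition. The heavy paths are then searched with the sparse vector technique, and group privacy gives the user-level guarantee. Of these components, we keep only the noisy histogram and a suffix tree of the input.

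Both halves of our schedule have precedents. The doubling rounds are essentially the candidate construction of BBGS, which VT accelerates with the sampling idea of Cormode et al. (2012). The halving rounds are a form of the binary search over depths in Lumberjack (Lebeda et al., 2026). Its authors, and VT, both suggest adapting it to substrings. What we add is to draw the steps of that search from the trie being built. This keeps the domain polynomial and makes the two halves the same operation.

Lebeda & Wu (2027) recently obtained the optimal pure-DP error for heavy hitters on a public trie. Applying their result to the full trie of strings, with group privacy over a user's suffixes, gives error $O\big(\frac{\ell}{\varepsilon}(\ell\log|\Sigma|+\log\frac1\beta)\big)$, which is quadratic in $\ell$. Running their method or Lumberjack on a tree like that of VT may well give our error bound too. That route would still need the candidate stage and the virtual tree.

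**Organization.** Section 2 defines the problem, Section 3 gives the mechanism, and Section 4 states the main theorem. Appendix A credits further related work, Appendix B states the standard tools, and Appendices C–E give the proofs.

## 2 PROBLEM SETUP

**Notation and Data Model.** The alphabet is $\Sigma=\{0,\dots,|\Sigma|-1\}$, the empty string is $\lambda$, and $\Sigma^{1:\ell}$ is the set of strings of length $1$ to $\ell$. We write $\log$ for the base-two logarithm.

A dataset is a tuple $\mathcal D=(S_1,\dots,S_n)\in(\Sigma^{1:\ell})^n$. A *data suffix* is a nonempty suffix of some $S_i$. Data suffixes are counted with multiplicity, and there are at most $n\ell$ of them. The *frequency* $f(P)$ of a nonempty string $P$ is its number of occurrences in $\mathcal D$, that is, the number of data suffixes beginning with $P$. Shifting each occurrence by a fixed offset shows that
$$f(Q)\ge f(P)\qquad\text{for every nonempty substring }Q\text{ of }P.\tag{1}$$

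### 2.1 Frequent Substring Discovery

**Definition 2.1.** *A set $\mathcal C\subseteq\Sigma^{1:\ell}$ is a $(\tau,\alpha)$-heavy-hitter set if it contains every $P$ with $f(P)\ge\tau+\alpha$ and no $P$ with $f(P)<\tau-\alpha$.*

### 2.2 Differential Privacy

Two datasets are *neighbors* if one is obtained from the other by replacing one string.

**Definition 2.2** (Dwork et al., 2006)**.** *A mechanism $\mathcal M$ is $\varepsilon$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]$ for all neighbors $\mathcal D,\mathcal D'$ and all events $E$.*

### 2.3 Private Frequent Substring Discovery

**Definition 2.3.** *A mechanism solves $(\varepsilon,\beta,\tau,\alpha)$-private frequent substring discovery if it is $\varepsilon$-DP and, on every dataset, returns a $(\tau,\alpha)$-heavy-hitter set with probability at least $1-\beta$.*

**Output Representation and Cost Model.** As in VT, the output is a trie. We identify a trie with the prefix-closed set of strings spelled by its nodes. A word holds an integer of $O(\log(n\ell))$ bits or one real value. Also as in VT, real arithmetic and sampling from standard distributions have unit cost. We sample only Laplace, geometric and uniform variables.

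## 3 PRIVATE TRIE GROWTH BY VOTING

For a trie $T$ and a string $S$, let $\mathrm{match}_T(S)$ be the longest prefix of $S$ that lies in $T$.

Let $K$ be the largest power of two that is at most $\ell$. The rounds use the steps
$$1,\qquad 1,2,4,\dots,K/2,\qquad K,K/2,\dots,2,1.\tag{2}$$
There are $R\doteq 2\log K+2$ rounds, and the steps sum to $3K-1$. Set
$$M\doteq3n\ell\,(3n\ell+|\Sigma|),\qquad \sigma\doteq\frac{2\ell R}{\varepsilon},\qquad \alpha\doteq\max\Big\{\ell,\ \sigma\ln\frac{RM}{\beta}\Big\}.\tag{3}$$

---

**Algorithm 1:** GROWTRIE$(\mathcal D,\varepsilon,\tau)$

1. $T\leftarrow\{\lambda\}$.
2. **for** each step $k$ in the sequence (2) **do**
3. &emsp; $B\leftarrow\Sigma$ if $k=1$, and $B\leftarrow T\cap\Sigma^k$ otherwise.
4. &emsp; Each data suffix $S$ sets $X\leftarrow\mathrm{match}_T(S)$. If $S$ begins with $XY$ for some $Y\in B$, it votes for $(X,Y)$.
5. &emsp; $A\leftarrow\{(X,Y)\in T\times B:\ \mathrm{votes}(X,Y)+\mathsf{Lap}(\sigma)\ge\tau\}$, with fresh noise for each pair.
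6. &emsp; **if** $|A|>n$ **then return** $\emptyset$.
7. &emsp; For each $(X,Y)\in A$, add $XY$ and all its prefixes to $T$.
8. **return** $T\cap\Sigma^{1:\ell}$.

---

Votes are counted afresh in each round, and the pairs in $A$ are called *accepted*. All strings in $B$ have length $k$, so a suffix votes at most once per round.

For example, let $\ell=13$ and let the data be many copies of one string with 13 distinct symbols. The steps are $1,1,2,4,8,4,2,1$. When the noise is small, the match of that string after successive rounds has length $1,2,4,8,8,12,12,13$.

By line 6, a round with step $k$ adds at most $nk$ nodes. Hence, in every execution,
$$|T|\le1+n(3K-1)\le3n\ell\qquad\text{and}\qquad|T\times B|\le M.\tag{4}$$

**Theorem 3.1** (Private trie growth)**.** *Let $n,\ell\ge2$, $\varepsilon>0$ and $\beta\in(0,1)$, and define $\alpha$ by (3). For every $\tau\ge2\alpha$, Algorithm 1 solves $(\varepsilon,\beta,\tau,\alpha)$-private frequent substring discovery.*

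Appendix C proves this theorem.

## 4 FROM TRIE GROWTH TO SCALABLE SUBSTRING DISCOVERY

We can now state the main result.

**Theorem 4.1** (Main theorem)**.** *Suppose $n,\ell\ge2$, $0<\varepsilon\in O(\log(n\ell))$, $\beta\in(0,1)$ and $|\Sigma|\le(n\ell)^{O(1)}$. For some*
$$\alpha\in O\Big(\frac{\ell\log\ell}{\varepsilon}\log\frac{n\ell}{\beta}\Big)$$
*and every $\tau\ge2\alpha$, one can solve $(\varepsilon,\beta,\tau,\alpha)$-private frequent substring discovery in $O(n\ell\log\ell)$ expected time and $O(n\ell)$ words.*

The hypotheses are those of Theorem 4.1 of VT, and each bound is at least as strong. Given Theorem 3.1, what remains is to run a round quickly.

**Lemma 4.2** (Cost of a round)**.** *Suppose $|\Sigma|\le(n\ell)^{O(1)}$ and $\tau\ge2\alpha$, with $\alpha$ as in (3). After $O(n\ell)$ expected preprocessing time, each round of Algorithm 1 can be simulated exactly in $O(n\ell)$ expected time. The total space is $O(n\ell)$ words.*

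By (4), the trie is small enough to store explicitly and traverse in every round. Matching it against a suffix tree gives all the votes, and the pairs without votes are sampled in bulk. Appendix D derives Theorem 4.1, and Appendix E proves the lemma.

# APPENDIX

## A RELATED WORK

**Private Trie Growth and $n$-gram Extraction.** Zhu et al. (2020) grow a trie from users' votes, one level per round. Kim et al. (2021) also proceed one length at a time, admitting a gram only if its shorter constituents have been released. Our rounds take longer steps, so only logarithmically many are needed.

**Private Heavy Hitters on Trees.** Lebeda et al. (2026) show that binary search over the depths of a tree of height $h$ involves each record in only $O(\log h)$ tests. Bao et al. (2026) refine this method under approximate DP. Lebeda & Wu (2027) analyze a pure-DP version of it, and improve on it with an exponential mechanism over subtrees. All three take a public tree as input.

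**Doubling and Sparse Histograms.** Naming a string by the names of its two halves goes back to Karp et al. (1972). Doubling followed by halving is the classical pattern of unbounded search (Bentley & Yao, 1976). The abort rule in line 6 follows the candidate stages of BBGS and VT. In Appendix E, sampling zero counts in bulk is the idea of Cormode et al. (2012), and walking a trie alongside the suffix tree of the data is also how VT evaluates frequencies.

## B PRELIMINARIES

The distribution $\mathsf{Lap}(\sigma)$ has density $e^{-|x|/\sigma}/(2\sigma)$. Thus $\Pr[|\mathsf{Lap}(\sigma)|>t]=e^{-t/\sigma}$ for $t\ge0$.

**Lemma B.1** (Laplace mechanism; Dwork et al., 2006)**.** *If $\|F(\mathcal D)-F(\mathcal D')\|_1\le\Delta$ for all neighbors, then adding independent $\mathsf{Lap}(\sigma)$ noise to each coordinate of $F(\mathcal D)$ is $(\Delta/\sigma)$-DP.*

**Lemma B.2** (Composition and post-processing; Dwork & Roth, 2014)**.** *Suppose each of $R$ successive mechanisms is $\varepsilon_0$-DP for every fixed value of the earlier outputs. Then any function of their outputs is $R\varepsilon_0$-DP.*

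**Lemma B.3** (Suffix tree; Farach, 1997)**.** *Consider a text of length at most $N$ whose symbols are integers bounded by $N^{O(1)}$ and whose last symbol occurs only once. The path-compressed trie of its suffixes can be built in $O(N)$ time and words. It has one leaf per suffix, and each edge label is stored as an interval of the text.*

We also use chained hash tables with universal hashing (Carter & Wegman, 1979). A table for at most $N$ keys of $O(1)$ words takes $O(N)$ words and $O(1)$ expected time per operation.

## C PROOF OF THE TRIE-GROWTH THEOREM

*Proof of Theorem 3.1.*

**Privacy Guarantee.** Consider a round, and fix the sets $A$ of all earlier rounds. These determine $T$ and $B$. The vote of a suffix then depends only on that suffix, and a user has at most $\ell$ suffixes. Replacing one user's string therefore changes the vector of vote counts by at most $2\ell$ in $\ell_1$ norm.

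By Lemma B.1 and post-processing, the new set $A$ is $(\varepsilon/R)$-DP. The output, including the decision to abort, is a function of the sets $A$. By Lemma B.2, it is $\varepsilon$-DP.

**Noise Bound.** By (4), a round draws at most $M$ noise values, whatever happened earlier. Each exceeds $\alpha$ in absolute value with probability $e^{-\alpha/\sigma}\le\beta/(RM)$. So with probability at least $1-\beta$, none does in any round. Assume this from now on. Then
$$\mathrm{votes}(X,Y)\ge\tau+\alpha\quad\Longrightarrow\quad(X,Y)\text{ is accepted}\quad\Longrightarrow\quad\mathrm{votes}(X,Y)\ge\tau-\alpha.\tag{5}$$

**Exclusion.** An accepted pair has at least $\tau-\alpha\ge\alpha\ge\ell$ votes, out of at most $n\ell$ in total. Hence $|A|\le n$, and the algorithm never aborts.

Every suffix voting for $(X,Y)$ begins with $XY$, so an accepted pair has $f(XY)\ge\tau-\alpha$. By (1), every nonempty string added to $T$ has frequency at least $\tau-\alpha$.

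**Inclusion.** Call $P$ *frequent* if $f(P)\ge\tau+\alpha$. By (1), nonempty substrings of frequent strings are frequent. Define the *gap* of $P$ as $|P|-|\mathrm{match}_T(P)|$. Gaps never increase, and $P\in T$ exactly when its gap is zero.

**Claim.** *Consider a round with step $k$ in which $B$ contains all frequent strings of length $k$. If $P$ is frequent and has gap at least $k$, the round lowers its gap by at least $k$.*

To prove this, write $P=XYZ$ with $X=\mathrm{match}_T(P)$ and $|Y|=k$. The string $Y$ is frequent, so $Y\in B$. The prefix of $P$ of length $|X|+1$ is not in $T$, and $T$ is prefix-closed. Therefore every data suffix beginning with $P$ has match exactly $X$, and votes for $(X,Y)$. This gives at least $f(P)\ge\tau+\alpha$ votes. By (5), $XY$ enters $T$, which proves the claim.

*Doubling.* We show by induction on $k=1,2,4,\dots,K$ that, after $1+\log k$ rounds, $T$ contains every frequent string of length $k$ and no string longer than $k$.

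For $k=1$, apply the claim to the first round, where $T=\{\lambda\}$ and $B=\Sigma$. Now assume the statement for some $k<K$. The next round has step $k$, and its set $B$ satisfies the hypothesis of the claim. A frequent string of length $2k$ has its first half in $T$ and no longer prefix in $T$. Its gap is thus exactly $k$, and the claim puts it into $T$. Every string inserted in this round has length at most $2k$, which completes the induction.

*Halving.* The remaining rounds have steps $K,K/2,\dots,1$. Since $T$ only grows, the claim applies to each of them. Before the first, every frequent string has gap at most $\ell<2K$. By the claim, if such a gap is below $2k$ before the round with step $k$, it is below $k$ afterwards. After the last round, every frequent string has gap zero and is output. ∎

## D PROOF OF THE MAIN THEOREM

*Proof of Theorem 4.1.* Run Algorithm 1, with $\alpha$ as in (3). Theorem 3.1 gives privacy and accuracy.

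**Error.** Since $R=O(\log\ell)$ and $M\le(n\ell)^{O(1)}$,
$$\alpha=O\Big(\ell+\frac{\ell\log\ell}{\varepsilon}\log\frac{n\ell}{\beta}\Big).$$
The second term absorbs the first because $\varepsilon=O(\log(n\ell))$ and $\log\ell\ge1$.

**Running Time and Space.** By Lemma 4.2, the $R$ rounds take $O(n\ell\log\ell)$ expected time and $O(n\ell)$ words. At the end, radix-sort the edges of $T$ by symbol and list the nodes of depth at most $\ell$ in lexicographic preorder. This takes $O(n\ell)$ time and space, and makes the released representation depend only on the output set. ∎

## E IMPLEMENTATION OF A ROUND

*Proof of Lemma 4.2.* Store $T$ with parent pointers, depths, child lists, and a hash table for finding a child by its symbol. By (4), this takes $O(n\ell)$ words.

In preprocessing, use Lemma B.3 to build the suffix tree $G$ of $S_1\#_1\cdots S_n\#_n$, where the $\#_i$ are distinct new symbols. Hash the edges of $G$ by parent and first symbol. Each data suffix corresponds to the leaf of $G$ with the same starting position.

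**Matches.** Traverse $T$ from its root while following the same symbols in $G$. Skip any subtree of $T$ whose root string cannot be followed. Each move costs one symbol comparison or one hash lookup.

Record each visited node $X\in T$ at the node of $G$ where $X$ ends, or at the lower endpoint if it ends inside an edge. Longer strings overwrite shorter ones. Then, in a top-down pass over $G$, give each node without a record its parent's record.

Each leaf now holds the longest string of $T$ on its root path. No string of $T$ contains a separator, so this is the match of the corresponding data suffix. The expected time is $O(|T|+|G|)=O(n\ell)$.

**Votes.** One traversal of $T$ lists its nodes of depth $k$ and finds the depth-$k$ ancestor of every node of depth at least $k$.

Write a data suffix as $S=XS'$, where $X=\mathrm{match}_T(S)$. If $S'$ is empty, $S$ does not vote. Otherwise $S'$ is itself a data suffix, so its match is already known.

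- If $k=1$, then $Y$ is the first symbol of $S'$.
- If $k>1$, then $S$ votes exactly when $|\mathrm{match}_T(S')|\ge k$, and $Y$ is the depth-$k$ ancestor of that match.

Number the elements of $T$ and of $B$ consecutively. When $B=\Sigma$, the symbols serve as their own numbers, so $\Sigma$ is never listed. The pairs in $T\times B$ then correspond to the integers $1,\dots,|T||B|$, with constant-time conversion in both directions. Tally the votes in a hash table, in $O(n\ell)$ expected time.

**Noise.** Draw noise explicitly for the at most $n\ell$ pairs that received votes. Each remaining pair must be accepted independently with probability
$$q\doteq\Pr[\mathsf{Lap}(\sigma)\ge\tau]=\tfrac12e^{-\tau/\sigma}\le 1/M.$$
Starting from $0$, move through $1,\dots,|T||B|$ by independent geometric jumps with success probability $q$. This lands on each pair independently with probability $q$. Accept a pair landed on if it has no votes, and ignore the landing otherwise.

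The resulting set $A$ has exactly the distribution of line 5. The expected number of jumps is at most $1+qM\le2$. Abort as soon as $n+1$ pairs are accepted, so that $A$ always fits in $O(n)$ words.

**Insertion.** For each accepted pair $(X,Y)$, read off $Y$, using parent pointers if $k>1$. Walk down from $X$ along $Y$, creating any missing nodes. There are at most $n$ such pairs, so this takes $O(nk)\subseteq O(n\ell)$ expected time.

All temporary tables take $O(n\ell)$ words and are reused in the next round. ∎
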